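\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of an Attitude Tracking Theorem\\ for Linear-Like Complementary Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the attitude tracking theorem of Benziane, El Hadri, Seba, Benallegue and Chitour. The hypotheses are theirs: two of the inertial vectors are non-collinear, and the associated gain matrix has simple eigenvalues. One misprinted coefficient of their Lyapunov function is corrected. Near each undesired equilibrium, this function is exactly a quadratic form, up to a constant. A small modification of that form, evaluated on the difference of two trajectories, shows that each line of a fixed direction contains at most one state whose trajectory stays near the equilibrium. Instability and almost global convergence then follow together from Fubini's theorem. No spectral analysis of the linearized system and no invariant manifold theorem is needed.
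\end{abstract}

\section{Introduction}

Several attitude controllers for a rigid body act on body-frame measurements of known inertial vectors, without reconstructing the attitude (see e.g. \cite{Tayebi,BBCT,Afshari}). In \cite{Source}, Benziane, El Hadri, Seba, Benallegue and Chitour pass these measurements through a linear-like complementary filter before feeding them back. Since continuous time-invariant feedback cannot stabilize an attitude globally \cite{Bhat}, the aim is almost global stability. Theorem~1 of \cite{Source} lists the eight equilibria of the closed loop and estimates the domains of attraction of the two desired ones. It also states that the other six are unstable and that almost every trajectory converges to a desired equilibrium.

The difficulty lies in the last assertion. In \cite{Source}, it is deduced from the facts that the six equilibria are unstable and form a set of measure zero. However, it is their basins that must have measure zero, and instability does not imply this: the unstable equilibrium of $\dot\theta=1-\cos\theta$ attracts the whole circle. The complete arguments that we know for related systems have two steps. The first is to show that the linearization has an eigenvalue with positive real part. In \cite{BBCT}, the closest earlier proof, this is done by computing the Jacobian, excluding eigenvalues on the imaginary axis and comparing energies. In \cite{Afshari}, the eigenvalue problem is reduced to a family of symmetric matrices, to which the intermediate value theorem is applied. The second step is to invoke the stable or the center-stable manifold theorem (see e.g. \cite{Monzon,Welde,Geyer}). The Chetaev-type criterion for a null basin given in \cite{Subotic} is also proved through an unstable eigenvalue.

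The proof given here needs neither step. It follows an indefinite quadratic form along the difference of two trajectories. This device is not new: it is the cone condition of Zgliczy\'nski \cite{Zgliczynski} and the incremental inequality of Forni and Sepulchre \cite{Forni}. Two other classical ideas are used. One is to view critical attitudes as eigenvectors of a $4\times4$ matrix, as in Davenport's $q$-method (see \cite{Shuster}). The other is to make a dissipation inequality strict by adding the energy of the time derivative.

Our contribution is to observe that the Lyapunov function of the closed loop already supplies the required form, and that Fubini's theorem then finishes the proof. Only one $3\times3$ block of the Jacobian has to be examined. All three items of \cite[Theorem~1]{Source} are obtained under the original hypotheses (Assumptions~\ref{as:vectors} and~\ref{as:simple} below). The only change is the correction of a misprinted coefficient in the Lyapunov function, without which the second item is false (Remark~\ref{rem:misprint}). The estimation filters of \cite[Section~III]{Source} play no part in that theorem and are not considered.

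\section{Preliminaries}

\subsection{Mathematical background and Notations}

The Euclidean norm is written $|\cdot|$. For $u\in\mathbb{R}^3$, let $S(u)$ be the skew-symmetric matrix with $S(u)w=u\times w$. Then $S(u)^2=uu^T-|u|^2I_3$, and $S(Ru)=RS(u)R^T$ for $R\in SO(3)$. A unit quaternion $Q=(q_0,q)\in\mathbb{S}^3$ is regarded as a column of $\mathbb{R}^4$, and it represents the rotation
\begin{equation}
\mathcal{R}(Q)=I_3+2q_0S(q)+2S(q)^2.\label{eq:rodrigues}
\end{equation}
The quaternion product $\odot$ satisfies $Q\odot(0,u)\odot Q^{-1}=(0,\mathcal{R}(Q)u)$ and
\[
Q\odot(0,u)=\Xi(Q)u,\qquad \Xi(Q)=\begin{bmatrix}-q^T\\ q_0I_3+S(q)\end{bmatrix}\in\mathbb{R}^{4\times3}.
\]
Since $\Xi(Q)^T\Xi(Q)=I_3$ and $\Xi(Q)^TQ=0$, one has
\begin{equation}
\ker\Xi(Q)^T=\mathbb{R}Q.\label{eq:kernel}
\end{equation}

A subset of a manifold is \emph{null} if it has Lebesgue measure zero in every chart. Diffeomorphisms preserve null sets. A pair of equilibria is \emph{almost globally asymptotically stable} if both are asymptotically stable and the states attracted by neither form a null set.

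Besides Fubini's theorem and the smooth dependence of solutions on initial conditions, we use Lyapunov's stability theorem and LaSalle's invariance theorem \cite[Theorems~4.1 and~4.4]{Khalil}, in the following form. Let $V$ be smooth, with compact sublevel sets, and let $\dot V\le0$ along a smooth autonomous system. Then every equilibrium that is a strict local minimum of $V$ is stable. Moreover, every solution exists for all $t\ge0$ and approaches the largest invariant subset of $\{\dot V=0\}$.

\subsection{Attitude kinematics, Dynamics and Assumptions}

A rigid body with attitude $R=\mathcal{R}(Q)$, angular velocity $\omega$, symmetric positive definite inertia matrix $J$ and applied torque $\tau$ obeys
\begin{equation}
\dot Q=\tfrac12\Xi(Q)\omega,\qquad J\dot\omega=-S(\omega)J\omega+\tau.\label{eq:body}
\end{equation}
The measurements are $\omega$ and $b_i=R^Tr_i$, $i=1,\dots,m$, where the $r_i$ are constant inertial vectors. From $\dot R=RS(\omega)$, one gets $\dot b_i=-S(\omega)b_i$. The desired attitude $R_d=\mathcal{R}(Q_d)$ is generated by $\dot Q_d=\frac12\Xi(Q_d)\omega_d$, with $\omega_d$ continuously differentiable, and $b_i^d=R_d^Tr_i$.

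Given gains $\rho_i>0$, set
\[
W=-\sum_{i=1}^m\rho_iS(r_i)^2,\qquad M=\begin{bmatrix}0&0\\0&W\end{bmatrix}\in\mathbb{R}^{4\times4}.
\]

\begin{assumption}\label{as:vectors}
Two of the vectors $r_1,\dots,r_m$ are non-collinear.
\end{assumption}

\begin{assumption}\label{as:simple}
The eigenvalues of $W$ are simple.
\end{assumption}

Assumption~\ref{as:simple} is the hypothesis that \cite{Source} takes from \cite{BBCT}, where it is called (GEN). Since $u^TWu=\sum_i\rho_i|r_i\times u|^2$, Assumption~\ref{as:vectors} makes the symmetric matrix $W$ positive definite. Let $0<\lambda_1<\lambda_2<\lambda_3$ be its eigenvalues and $v_1,v_2,v_3$ corresponding unit eigenvectors. Then $M$ has the four simple eigenvalues $0,\lambda_1,\lambda_2,\lambda_3$, and its unit eigenvectors are $(\pm1,0)$ and $(0,\pm v_j)$.

\section{A Measure-Zero Criterion Using Quadratic Forms}

Consider a system $\dot z=f(z)$, where $f$ is of class $C^1$ near the origin of $\mathbb{R}^n$ and $f(0)=0$. Set $A=f'(0)$.

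\begin{prop}\label{prop:null}
Let $E$ and $D\ge0$ be quadratic forms such that $\dot E=-D$ along the solutions. Suppose that

(a) $E(e)<0$ for some vector $e$;

(b) $D(z)=D(Az)=0$ only for $z=0$.

\noindent Then there is a closed ball $B$, centered at the origin and of positive radius, such that the set $K$ of states whose solutions remain in $B$ for all $t\ge0$ is null. In particular, the origin is unstable.
\end{prop}

\begin{proof}
In the identity $\nabla E(z)^Tf(z)=-D(z)$, replace $z$ by $sz$, divide by $s^2$ and let $s\to0$. This gives $\nabla E(z)^TAz=-D(z)$ for all $z$. Define
\[
F(z)=E(z)+\varepsilon E(Az),
\]
with $\varepsilon>0$ so small that $F(e)<0$. Applying the last identity to $z$ and to $Az$ yields
\[
\nabla F(z)^TAz=-D(z)-\varepsilon D(Az),
\]
which is negative definite by (b). Negative definiteness is an open condition. Hence, for a small closed ball $B$ around the origin and a small $\mu>0$,
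\begin{equation}
\nabla F(z)^Tf'(p)z-\mu F(z)\le0\qquad\text{for all }p\in B,\ z\in\mathbb{R}^n.\label{eq:cone}
\end{equation}

Let $z_1(t)$ and $z_2(t)$ be solutions starting in $K$. Their difference $d=z_1-z_2$ is bounded and satisfies $\dot d=\big(\int_0^1f'(z_2+sd)\,\mathrm{d}s\big)d$. By (\ref{eq:cone}) and the convexity of $B$, the function $e^{-\mu t}F(d(t))$ is non-increasing. It tends to zero, so $F(d(0))\ge0$. Since $F(se)<0$ for $s\ne0$, no line parallel to $e$ meets $K$ twice. The set $K$ is closed, by continuous dependence on initial conditions, so it is null by Fubini's theorem. In particular, there are solutions that start arbitrarily close to the origin and leave $B$.
\end{proof}

\section{Attitude Tracking Using the Complementary Filter}

\subsection{Controller and closed-loop dynamics}

Let $\tilde\omega=\omega-\omega_d$ and $\tilde b_i=b_i-\hat b_i$, where $\hat b_i$ is the state of the $i$-th filter. The filter and the control law of \cite{Source} are
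\begin{align}
\dot{\hat b}_i&=-S(\omega)b_i+\alpha_i\tilde b_i+S(\omega_d)\tilde b_i+\delta_iS(b_i^d)\tilde\omega,\label{eq:filter}\\
\tau&=S(\omega)J\omega-JS(\omega_d)\omega+J\dot\omega_d+J\sum_{i=1}^m\rho_iS(b_i^d)\hat b_i-kJ\tilde\omega,\label{eq:control}
\end{align}
with arbitrary positive gains $\alpha_i$, $\delta_i$ and $k$. In the error variables $\bar b_i=R_d\tilde b_i$, $\bar Q=(\bar q_0,\bar q)=Q\odot Q_d^{-1}$ and $\bar\omega=R_d\tilde\omega$, the closed loop reads
\begin{equation}
\left\{
\begin{aligned}
\dot{\bar b}_i&=-\alpha_i\bar b_i-\delta_iS(r_i)\bar\omega,\\
\dot{\bar Q}&=\tfrac12\Xi(\bar Q)\bar\omega,\\
\dot{\bar\omega}&=-2\,\Xi(\bar Q)^TM\bar Q-\sum_{i=1}^m\rho_iS(r_i)\bar b_i-k\bar\omega.
\end{aligned}
\right.\label{eq:loop}
\end{equation}
This is the system studied in \cite{Source}, because $\Xi(\bar Q)^TM\bar Q=(\bar q_0I_3-S(\bar q))W\bar q$. Its derivation is recalled in the Appendix.

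Write $\bar b=(\bar b_1,\dots,\bar b_m)$ and $\Theta=(\bar b,\bar Q,\bar\omega)\in\Delta=\mathbb{R}^{3m}\times\mathbb{S}^3\times\mathbb{R}^3$, and define
\begin{equation}
V=\sum_{i=1}^m\frac{\rho_i}{\delta_i}|\bar b_i|^2+4\bar Q^TM\bar Q+|\bar\omega|^2,\qquad
D=2\sum_{i=1}^m\frac{\alpha_i\rho_i}{\delta_i}|\bar b_i|^2+2k|\bar\omega|^2.\label{eq:V}
\end{equation}
Note that $\bar Q^TM\bar Q=\bar q^TW\bar q$, and that the sublevel sets of $V$ in $\Delta$ are compact.

\subsection{Stability analysis}

\begin{thm}\label{thm:main}
Let the rigid body (\ref{eq:body}) be driven by (\ref{eq:filter})--(\ref{eq:control}) with positive gains, and let Assumptions~\ref{as:vectors} and~\ref{as:simple} hold.

(1) The closed loop (\ref{eq:loop}) has exactly eight equilibria,
\[
\Theta_1^\pm=\big(0,(\pm1,0),0\big),\qquad\Theta_{j+1}^\pm=\big(0,(0,\pm v_j),0\big),\quad j=1,2,3,
\]
and every solution converges to one of them.

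(2) Each of $\Theta_1^\pm$ is asymptotically stable, and its domain of attraction contains the corresponding set
\[
C_a^\pm=\{\Theta\in\Delta\mid V(\Theta)<4\lambda_{\min}(W),\ \pm\bar q_0>0\},
\]
where $V$ is given by (\ref{eq:V}).

(3) The six equilibria $\Theta_{2,3,4}^\pm$ are unstable, and the pair $\Theta_1^\pm$ is almost globally asymptotically stable. The union of the two domains of attraction is also open and dense.
\end{thm}

\begin{proof}
Differentiate $V$ along (\ref{eq:loop}). The two terms $\pm4\bar Q^TM\Xi(\bar Q)\bar\omega$ cancel, and so do the terms containing $S(r_i)$, by skew-symmetry. Hence
\begin{equation}
\dot V=-D\le0.\label{eq:energy}
\end{equation}

(1) Consider a solution along which $D\equiv0$; by (\ref{eq:energy}), every equilibrium is such a solution. Then $\bar b\equiv0$ and $\bar\omega\equiv0$, so $\bar Q$ is constant and $\Xi(\bar Q)^TM\bar Q=0$. By (\ref{eq:kernel}), this last equation says that $\bar Q$ is an eigenvector of $M$. The solution is therefore one of the eight listed points, and each of these is an equilibrium. By LaSalle's theorem, every solution approaches this finite set, and hence converges to one of its points.

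(2) The function $V\ge0$ vanishes only at $\Theta_1^\pm$, so these points are stable. Where $\bar q_0=0$, one has $|\bar q|=1$ and $V\ge4\lambda_1$. Thus $\bar q_0$ keeps its sign along a solution starting in the open set $C_a^\pm$. The limit of this solution is an equilibrium with $V<4\lambda_1$ and $\pm\bar q_0\ge0$, which can only be $\Theta_1^\pm$.

(3) Fix $P=(0,\pm v_j)$ and set $H=M-\lambda_jI_4$. The matrix $H$ is symmetric and $\ker H=\mathbb{R}P$. Parametrize the hemisphere centered at $P$ by
\[
\bar Q=x+\sqrt{1-|x|^2}\,P,\qquad x\in P^\perp,\quad|x|<1.
\]
In the coordinates $z=(\bar b,x,\bar\omega)$, System (\ref{eq:loop}) takes the form $\dot z=f(z)$, with the equilibrium $(0,P,0)$ at the origin. From $HP=0$ and (\ref{eq:kernel}),
\begin{equation}
\bar Q^TM\bar Q=\lambda_j+x^THx,\qquad\Xi(\bar Q)^TM\bar Q=\Xi(\bar Q)^THx.\label{eq:chart}
\end{equation}
By the first identity, $E=V-4\lambda_j$ is a quadratic form in $z$, and $\dot E=-D$ by (\ref{eq:energy}). We check the two conditions of Proposition~\ref{prop:null}.

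For (a), take $e=(0,x,0)$ with $x=(1,0,0,0)^T\in P^\perp$. Then $E(e)=-4\lambda_j<0$.

For (b), suppose that $D(z)=0$, so that $z=(0,x,0)$. By the second identity in (\ref{eq:chart}), the $\bar\omega$-component of $Az=\lim_{s\to0}f(sz)/s$ is $-2\,\Xi(P)^THx$. If $D(Az)=0$, this component vanishes, and (\ref{eq:kernel}) gives $Hx\in\mathbb{R}P$. But $P^THx=0$, so $Hx=0$. Therefore $x\in\mathbb{R}P\cap P^\perp=\{0\}$.

Proposition~\ref{prop:null} shows that $(0,P,0)$ is unstable, and it provides a ball $B$ and a null set $K$. Let $\Phi_t$ be the flow of (\ref{eq:loop}). A solution converging to $(0,P,0)$ eventually stays in $B$, so it starts in $\bigcup_{l\in\mathbb{N}}\Phi_l^{-1}(K)$. This set is null, since each $\Phi_l$ is a diffeomorphism onto its image. By (1), every solution starting outside the six null sets so obtained converges to $\Theta_1^+$ or $\Theta_1^-$. Finally, the union of the two domains of attraction is the open set $\bigcup_{l\in\mathbb{N}}\Phi_l^{-1}(C_a^+\cup C_a^-)$, which is dense because its complement is null.
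\end{proof}

\begin{rem}
At $t=0$, the map $(\hat b_1,\dots,\hat b_m,Q,\omega)\mapsto\Theta$ is a diffeomorphism. Under the hypotheses of Theorem~\ref{thm:main}, one therefore has $RR_d^T\to I_3$, $\omega-\omega_d\to0$ and $b_i-\hat b_i\to0$ for almost every initial state of the body and the filter.
\end{rem}

\begin{rem}\label{rem:misprint}
The function $V_3$ in \cite[Eq.~(44)]{Source} is printed with $2\bar q^TW\bar q$ where (\ref{eq:V}) has $4\bar q^TW\bar q$. The coefficient $4$ is the one used later in \cite[Eq.~(46)]{Source} and in \cite[Eq.~(25)]{BBCT}, and the correction is necessary. Indeed, at the state $(0,(0,v_1),cv_1)$ with $0<c^2<2\lambda_1$, one has $V_3<4\lambda_1$ and $\dot{\bar q}_0=-c/2\ne0$. The solution through this state visits both sets $\{V_3<4\lambda_1,\ \pm\bar q_0>0\}$, and it cannot converge to both $\Theta_1^+$ and $\Theta_1^-$. For small $c$, the same example shows that the level $4\lambda_1$ in item~(2) cannot be raised. If $V_3$ is kept as printed, item~(2) holds at the level $2\lambda_1$, since $V\le2V_3$. The statements of items (1) and (3) are not affected.
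\end{rem}

\section{Conclusions}

For non-collinear inertial vectors and a matrix $W$ with simple eigenvalues, the tracking theorem of \cite{Source}, with its Lyapunov function corrected, follows from the identity $\dot V=-D$. Along one trajectory, this identity gives the equilibria, the convergence of every solution and the estimate of the domains of attraction. Applied to the linearization and then to pairs of trajectories, it shows that the undesired equilibria are unstable and attract only a null set. Assumption~\ref{as:simple} serves to make the equilibria finite in number and to obtain $\ker H=\mathbb{R}P$. As in \cite{Source}, repeated eigenvalues are not treated.

\appendix[Derivation of the closed-loop dynamics]

Substituting (\ref{eq:filter}) and (\ref{eq:control}) into the equations of motion, and using $S(\omega_d)\omega=S(\omega_d)\tilde\omega$, gives
\[
\dot{\tilde b}_i+S(\omega_d)\tilde b_i=-\alpha_i\tilde b_i-\delta_iS(b_i^d)\tilde\omega,\qquad
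\dot{\tilde\omega}+S(\omega_d)\tilde\omega=\sum_{i=1}^m\rho_iS(b_i^d)\hat b_i-k\tilde\omega.
\]
After multiplication by $R_d$, the left-hand sides become $\dot{\bar b}_i$ and $\dot{\bar\omega}$. Moreover, $R_dS(b_i^d)=S(r_i)R_d$ and $R_d\hat b_i=\bar R^Tr_i-\bar b_i$, where $\bar R=RR_d^T=\mathcal{R}(\bar Q)$. This yields the first equation of (\ref{eq:loop}), together with
\[
\dot{\bar\omega}=\sum_{i=1}^m\rho_iS(r_i)\bar R^Tr_i-\sum_{i=1}^m\rho_iS(r_i)\bar b_i-k\bar\omega.
\]
By (\ref{eq:rodrigues}), for every $r\in\mathbb{R}^3$,
\[
S(r)\bar R^Tr=2\bar q_0S(r)^2\bar q+2(r^T\bar q)\,r\times\bar q=2\big(\bar q_0I_3-S(\bar q)\big)S(r)^2\bar q.
\]
The first sum thus equals $-2(\bar q_0I_3-S(\bar q))W\bar q$, an identity found in \cite{Tayebi}, and the third equation of (\ref{eq:loop}) follows. The second one is
\[
\dot{\bar Q}=\tfrac12\,Q\odot(0,\tilde\omega)\odot Q_d^{-1}=\tfrac12\,\bar Q\odot(0,R_d\tilde\omega)=\tfrac12\Xi(\bar Q)\bar\omega.
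\]

\begin{thebibliography}{13}

\bibitem{Tayebi}
A.~Tayebi, A.~Roberts, and A.~Benallegue, ``Inertial measurements based velocity-free attitude stabilization,'' arXiv:1203.1526, 2012.

\bibitem{BBCT}
L.~Benziane, A.~Benallegue, Y.~Chitour, and A.~Tayebi, ``Inertial vector based attitude stabilization of rigid body without angular velocity measurements,'' arXiv:1501.04767, 2015.

\bibitem{Afshari}
M.~Afshari, M.~Boughellaba, and A.~Tayebi, ``Velocity-free attitude synchronization using vector measurements,'' arXiv:2609.14752, 2026.

\bibitem{Source}
L.~Benziane, A.~El~Hadri, A.~Seba, A.~Benallegue, and Y.~Chitour, ``Attitude estimation and control using linear-like complementary filters: Theory and experiment,'' arXiv:1503.02718, 2015. All comments and equation numbers above refer to the arXiv version.

\bibitem{Bhat}
S.~P.~Bhat and D.~S.~Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Systems \& Control Letters}, vol.~39, no.~1, pp.~63--70, 2000.

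\bibitem{Monzon}
P.~Monz\'on and R.~Potrie, ``Local and global aspects of almost global stability,'' in \emph{Proc. 45th IEEE Conference on Decision and Control}, 2006, pp.~5120--5125.

\bibitem{Welde}
J.~Welde, M.~D.~Kvalheim, and V.~Kumar, ``A compositional approach to certifying the almost global asymptotic stability of cascade systems,'' arXiv:2303.15535, 2023.

\bibitem{Geyer}
F.~Geyer, F.~Tuttas, W.~Fichter, and T.~Cunis, ``Sum-of-squares stability verification on manifolds with applications in spacecraft attitude control,'' arXiv:2604.13727, 2026.

\bibitem{Subotic}
I.~Suboti\'c, D.~Gro{\ss}, M.~Colombino, and F.~D\"orfler, ``A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems,'' arXiv:1911.08945, 2019.

\bibitem{Zgliczynski}
P.~Zgliczy\'nski, ``Covering relations, cone conditions and the stable manifold theorem,'' \emph{Journal of Differential Equations}, vol.~246, no.~5, pp.~1774--1819, 2009.

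\bibitem{Forni}
F.~Forni and R.~Sepulchre, ``Differential dissipativity theory for dominance analysis,'' arXiv:1710.01721, 2017.

\bibitem{Shuster}
M.~D.~Shuster and S.~D.~Oh, ``Three-axis attitude determination from vector observations,'' \emph{Journal of Guidance and Control}, vol.~4, no.~1, pp.~70--77, 1981.

\bibitem{Khalil}
H.~K.~Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
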